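# Non-Coherent Over-the-Air Majority Vote with PMEPR Arbitrarily Close to 0 dB at a Positive Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-coherent over-the-air majority vote needs no channel state information, but its multicarrier waveforms force the devices to back off their power amplifiers. Known schemes either lose a constant fraction of the peak power or carry a vanishing number of votes per subcarrier. We prove that both losses can be avoided together. For every $\varepsilon>0$ and every number $M$ of subcarriers, any $M$ votes can be sent in a number of OFDM symbols that is bounded in terms of $\varepsilon$ alone. The continuous-time peak-to-mean envelope power ratio (PMEPR) is at most $1/(1-\varepsilon)$, a fraction at least $1-\varepsilon$ of the peak power becomes useful energy difference, and all votes have exactly the same weight. The result also covers real-valued votes. The problem is critical in the sense of dimension counting, and the proof rests on an entropy inequality for unimodular sequences with the critical exponent. We also show that no fixed number of symbols works for all $\varepsilon$, and we prove convergence of the resulting learning algorithm for non-convex losses.

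## I. Introduction

In federated edge learning, many edge devices (EDs) send gradient information to an edge server (ES) that needs only an aggregate. Şahin, Everette and Hoque [1] showed that the majority vote (MV) of signSGD [2] can be estimated over the air without channel state information (CSI). In their frequency-shift keying scheme, FSK-MV, each ED puts energy on one of two orthogonal resources, and the ES compares the received energies. Their experiments also show that the data of weakly received EDs may not be learned. Amplifier back-off therefore affects which EDs influence the model. This raises the question of whether an ED can use all of its peak power for voting while sending many votes in parallel.

Several waveforms have been studied for this purpose. In [1], random phases bring the PMEPR to the level of ordinary orthogonal frequency division multiplexing (OFDM). In [3], pulse positions replace subcarriers. In [4], chirps carry $m$ votes per symbol with a PMEPR of $10\log_{10}m$ dB, and reducing the number of symbols without losing power efficiency is left for future work. In [5], complementary sequences guarantee 3 dB, but $m$ votes occupy $2^m$ subcarriers. In [6], computation is combined with tone reservation. Spencer's theorem [7], used as in [8], gives a bounded PMEPR at a positive rate, but with a constant bounded away from one. Kahane's ultraflat polynomials [9] approach 0 dB, but their spectrum is not constrained by any votes.

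In this paper, we show that the back-off can be made arbitrarily small at a rate that does not decrease with the number of subcarriers. The two resources of a vote are two complementary subspaces, formed by orthogonal cover codes across the OFDM symbols on one subcarrier. The ES still compares two energies and uses no CSI. We prove that one choice of subspaces serves all vote patterns (Theorem 1), that learning converges (Theorem 2), and that the number of resources per vote must grow as the back-off vanishes (Theorem 3). Theorem 1 is an existence result, and we do not give an efficient encoder.

*Notation:* The unit circle is $\mathbb T$, and $\mathrm j=\sqrt{-1}$. We write $\operatorname{avg}_l$ for $M^{-1}\sum_{l=0}^{M-1}$. Unmarked norms are Euclidean, and logarithms are natural.

## II. System Model

### A. Scenario

There are $K$ single-antenna EDs and a single-antenna ES. When ED $k$ transmits at its peak power, its mean received power is $P_k>0$. The values $P_k$ are arbitrary, and $P=\sum_kP_k$. The cyclic prefix covers the delay spread and the timing errors. The channels are constant during a frame, as in the simulations of [1].

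### B. Signal Model

A frame consists of $S$ OFDM symbols with $M$ subcarriers,

$$x_m(\theta)=\frac1{\sqrt M}\sum_{l=0}^{M-1}t_{l,m}e^{\mathrm jl\theta},\qquad m=1,\dots,S .$$

It is *admissible* if $|x_m(\theta)|\le1$ for all $m$ and all real $\theta$. With $\mathbf t_l=(t_{l,m})_m\in\mathbb C^S$, its mean power is

$$P_{\rm tx}(\mathbf t)=\operatorname{avg}_l\|\mathbf t_l\|^2/S .$$

The PMEPR is the ratio of the peak power to $P_{\rm tx}$. For an admissible frame, $P_{\rm tx}\le1$ and the PMEPR is at most $1/P_{\rm tx}$.

On subcarrier $l$, the ES receives

$$\mathbf r_l=\sum_{k=1}^K\sqrt{P_k}\,h_{k,l}\,\mathbf t_{k,l}+\mathbf n_l .\tag{1}$$

The coefficients $h_{k,l}\sim\mathcal{CN}(0,1)$ are unknown to all nodes and independent across EDs. They may be correlated across subcarriers. The noise $\mathbf n_l\sim\mathcal{CN}(0,\sigma_{\rm n}^2\mathbf I_S)$ is independent of them.

A *cover* assigns to each $l$ an orthogonal decomposition $\mathbb C^S=V_l^+\oplus V_l^-$ into two subspaces of dimension $S/2$, with projections $\Pi_l^\pm$. The *contrast* of a frame on subcarrier $l$ is

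$$D_l(\mathbf t)=\frac{\|\Pi_l^+\mathbf t_l\|^2-\|\Pi_l^-\mathbf t_l\|^2}{S}.$$

The scheme of [1], with the two options placed in two OFDM symbols, has $S=2$ and the coordinate axes as $V_l^\pm$.

We want $D_l=\zeta d_l$ for a given vote pattern $\mathbf d\in\{\pm1\}^M$, and we call $\zeta$ the *efficiency*. For an admissible frame,

$$\operatorname{avg}_l|D_l(\mathbf t)|\le P_{\rm tx}(\mathbf t)\le1,\tag{2}$$

so $\zeta\le1$. Back-off, energy on the wrong option and energy spent only on shaping the envelope all reduce $\zeta$.

### C. Learning Model

The EDs minimize a loss $F(\mathbf w)$ over $\mathbf w\in\mathbb R^q$. Let $\mathbf g^{(n)}=\nabla F(\mathbf w^{(n)})$. In round $n$, ED $k$ computes a stochastic gradient $\tilde{\mathbf g}_k$ from $n_{\rm b}$ samples and forms the votes $\bar g_{k,i}=\operatorname{sign}(\tilde g_{k,i})$, with ties broken at random. It sends them $M$ at a time and pads the last frame. The ES broadcasts its decisions $\mathbf v^{(n)}\in\{\pm1\}^q$, and the update is $\mathbf w^{(n+1)}=\mathbf w^{(n)}-\eta\mathbf v^{(n)}$. Channels and noise are drawn independently in each round.

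## III. Majority Vote without Back-Off

### A. Edge Device - Transmitter

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a number $S(\varepsilon)$ with the following property. For every $M\ge1$ there exist an even $S\le S(\varepsilon)$, a cover, and $\zeta\ge1-\varepsilon$ such that every $\mathbf d\in[-1,1]^M$ has an admissible frame $\mathbf t$ with*

$$D_l(\mathbf t)=\zeta d_l\quad\text{for all }l,\qquad P_{\rm tx}(\mathbf t)\ge1-\varepsilon .$$

*In particular, the PMEPR is at most $1/(1-\varepsilon)$.*

Appendix A contains the proof. Since $d_l$ may be any number in $[-1,1]$, the theorem also applies to the absentee and weighted votes of [10] and to unbiased aggregation of bounded real values, the goal in [11].

A dimension count shows the difficulty. A block of $B$ symbols with $M$ unimodular samples each has $BM$ real parameters. Removing its energy from the $M$ unwanted subspaces imposes $BM/2$ complex equations, that is, $BM$ real ones. No parameter is left over. Moreover, the envelope must also stay flat between the samples, and the energy must be shared equally among the votes.

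The transmitter meets these requirements in three steps.

1. It selects a block of unimodular sequences with slowly varying phases, whose spectrum lies almost entirely in the chosen subspaces. For a suitable random cover, such a block exists for every vote pattern.
2. It interpolates the samples with a positive kernel, which enforces the peak constraint at all times. Successive blocks use different center frequencies, so the votes receive nearly equal energy.
3. It appends a small proportion of symbols that cancel the remaining contrast errors exactly.

For learning, we fix one frame for each pattern in $\{\pm1\}^M$. In each frame, the nodes share fresh independent uniform signs $s_l$ and an independent uniform permutation $\pi$. ED $k$ sends vote $i$ on subcarrier $l=\pi(i)$ as $d_l=s_l\bar g_{k,i}$. This scrambling spreads the small residual leakage evenly over the coordinates.

### B. Edge Server - Receiver

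For vote $i$ and $l=\pi(i)$, the ES computes

$$e_i^\pm=\|\Pi_l^{\pm s_l}\mathbf r_l\|^2,\qquad v_i=\operatorname{sign}(e_i^+-e_i^-).\tag{3}$$

Let $\mu_i^\pm$ be the mean of $e_i^\pm$ over the fading and the noise.

**Lemma 1.** *For any votes,*

$$\mu_i^\pm=\zeta S\sum_{k:\ \bar g_{k,i}=\pm1}P_k+\frac{S\sigma_{\rm n}^2}{2}+\Lambda_i,\tag{4}$$

*where $\Lambda_i\ge0$ is the same for both signs. Its mean over the scrambling is at most $(1-\zeta)SP/2$.*

*Proof.* Let $\lambda_{k,l}$ be the energy of ED $k$ in the subspace that it did not choose on subcarrier $l$. Its energy in the chosen subspace is then $\zeta S+\lambda_{k,l}$. The cross terms in (1) have mean zero, which gives (4) with $\Lambda_i=\sum_kP_k\lambda_{k,\pi(i)}$.

Since $P_{\rm tx}\le1$, we have $\operatorname{avg}_l\lambda_{k,l}\le(1-\zeta)S/2$. Given $\pi$, the scrambled pattern of ED $k$ is uniform on $\{\pm1\}^M$. It is therefore independent of $\pi$, and the last claim follows. ∎

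Thus $\mu_i^+-\mu_i^-=\zeta S\sum_kP_k\bar g_{k,i}$ exactly. Up to the factor $\zeta$, this is the mean that $S/2$ repetitions of FSK-MV would give if a perfectly linear amplifier could run at an average power equal to the peak power.

### C. Convergence in Fading Channel

We use three of the assumptions in [1], [2].

**Assumption 1** (Lower bound). $F(\mathbf w)\ge F^*$ for all $\mathbf w$.

**Assumption 2** (Smoothness). For a nonzero, non-negative vector $\mathbf L$ and all $\mathbf w,\mathbf u$,
$$F(\mathbf w+\mathbf u)\le F(\mathbf w)+\nabla F(\mathbf w)^{\rm T}\mathbf u+\tfrac12\textstyle\sum_iL_iu_i^2 .$$

**Assumption 3** (Gradient noise). Given the past, $\mathbb E(\tilde g_{k,i}-g_i)^2\le\sigma_i^2/n_{\rm b}$ for all $k$ and $i$.

**Theorem 2.** *Let $\zeta\ge0.99$, and let the total received SNR satisfy $P/\sigma_{\rm n}^2\ge100$. For $n_{\rm b}=N$ and $\eta=(\|\mathbf L\|_1N)^{-1/2}$, the detector (3) gives*

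$$\mathbb E\left[\frac1N\sum_{n=0}^{N-1}\|\mathbf g^{(n)}\|_1\right]\le\frac1{\sqrt N}\left(4\sqrt{\|\mathbf L\|_1}\Big(F(\mathbf w^{(0)})-F^*+\frac12\Big)+96\|\boldsymbol\sigma\|_1\right).$$

Appendix B contains the proof. The order $N^{-1/2}$ is that of [1, Theorem 1], and the constants are not optimized. The SNR condition concerns the sum over all EDs. It holds in the simulated cell of [1].

### D. Comparisons

*1) Rate and peak power.* The table lists the guarantees that hold for every vote pattern.

| Scheme | Votes per OFDM symbol | PMEPR guarantee |
|---|---|---|
| FSK-MV with random phases [1] | $M/2$ | grows with $M$ |
| Chirps [4] | $m$ | $m$ |
| Complementary sequences [5] | $\log_2M$ | $2$ |
| FSK-MV with signs from [7], [8] | $M/2$ | an absolute constant |
| Theorem 1 | at least $M/S(\varepsilon)$ | $1/(1-\varepsilon)$ |

*2) Robustness.* A timing error or a multipath channel multiplies $\mathbf t_{k,l}$ by a scalar, which preserves both subspaces. The scheme therefore tolerates these impairments as FSK-MV does. Unlike FSK-MV, it needs the channel to stay constant over the symbols joined by a cover code.

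*3) Number of resources.* The dependence of $S$ on $\varepsilon$ cannot be removed.

**Theorem 3.** *For every even $S$ there are $\varepsilon>0$ and $M_1$ such that the following holds for all $M\ge M_1$, all covers and all $\zeta\ge1-\varepsilon$. At most $2^{M/2}$ of the patterns $\mathbf d\in\{\pm1\}^M$ have an admissible frame with $D_l=\zeta d_l$ for all $l$.*

Appendix C contains the proof. For $S=2$, it shows that no choice of the randomization symbols of [1] brings the PMEPR close to 0 dB, except for an exponentially small fraction of the vote patterns.

## IV. Concluding Remarks

A peak constraint imposes no fixed power penalty on non-coherent majority vote at positive rates. Every efficiency below one is attainable with a bounded number of resources per vote, for all vote patterns and any number of subcarriers. That number must grow as the efficiency tends to one.

Three questions remain open. The proof gives a large $S(\varepsilon)$ and no efficient search for the frames. We do not know whether plain subcarriers can replace the cover codes. Finally, with three or more options per vote the equations outnumber the parameters, so our method fails, but we have not proved that the conclusion fails.

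## Appendix A: Proof of Theorem 1

Lemma 2 shows that slowly varying unimodular sequences spread out in the frequency domain like a set of half the ambient dimension. This holds even when each subcarrier is examined at a different scale. Lemma 3 shows that such a set comes close to random subspaces of half dimension. Its proof combines an energy integral, as in the slicing theorems of Marstrand and Mattila [12], with Frieze's use of concentration to strengthen a second-moment bound [13]. Lemma 4 supplies the exact correction.

### 1) A volume bound for unimodular sequences

For $\phi$ uniform on $[0,2\pi)$ and $0\le c<1$, define

$$I(c)=\sup_{\kappa\ge0}\big(\kappa c-\log\mathbb Ee^{\kappa\cos\phi}\big),\qquad \Psi(c)=I(c)+\tfrac12\log(1-c^2).$$

By the variational formula for relative entropy, a law on $\mathbb T$ whose mean has modulus $c$ has relative entropy at least $I(c)$ with respect to the uniform law. We need two further facts:

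$$\Psi(0)=0\text{ and }\Psi\text{ is non-decreasing};\qquad y\mapsto I(\sqrt y)\text{ is convex}.\tag{5}$$

To prove them, let $\mathbb E_\kappa$ refer to the density proportional to $e^{\kappa\cos\phi}$. If $c=\mathbb E_\kappa\cos\phi$, then $I'(c)=\kappa$. Integration by parts gives the classical relation

$$c/\kappa=\mathbb E_\kappa\sin^2\phi\le1-c^2 .$$

Hence $\Psi'(c)=\kappa-c/(1-c^2)\ge0$.

The derivative of $I(\sqrt y)$ at $y=c^2$ is $1/(2\mathbb E_\kappa\sin^2\phi)$. With $u=|\cos\phi|$, we have $\frac{d}{d\kappa}\mathbb E_\kappa u^2=\operatorname{Cov}_\kappa(u^2,u\tanh\kappa u)\ge0$, since both functions increase with $u$. So this derivative is non-decreasing, and (5) follows.

Fix $a\in(0,1)$ and a block size $B$. Write $X\in\mathbb T^{M\times B}$ as $(X_{n,m})$, with time $n\in\mathbb Z_M$ and symbol index $m$. Let $\theta_n=2\pi n/M$ and

$$\hat X_l=M^{-1/2}\sum_nX_{n,\cdot}\,e^{-\mathrm jl\theta_n}\in\mathbb C^B .$$

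Define

$$\mathcal T=\Big\{X:\ \frac1{BM}\sum_{n,m}\operatorname{Re}\big(X_{n,m}\overline{X_{n-1,m}}\big)\ge a\Big\},$$

$$p(\omega)=\frac{1-a^2}{|1-ae^{-\mathrm j\omega}|^2},\qquad p_l=p(\theta_l),\qquad Y_l=\frac{\hat X_l}{\sqrt{Bp_l}} .$$

**Lemma 2.** *Let $\alpha>0$. There is $M_0(a,\alpha)$ such that the following holds for $M\ge M_0(a,\alpha)$ and every $B\ge1$. Every $X\in\mathcal T$ satisfies*

$$\operatorname{avg}_l\|Y_l\|^2\le1.\tag{6}$$

*If $X$ is uniform on $\mathcal T$, then for all centers $z_l\in\mathbb C^B$ and radii $\rho_l>0$,*

$$\mathbb P\big[\|Y_l-z_l\|\le\rho_l\text{ for all }l\big]\le e^{\alpha BM/2}\prod_l\rho_l^B.\tag{7}$$

*Proof.* By Parseval's identity, the left side of (6) is the average of $|X_{n,m}-aX_{n-1,m}|^2/(1-a^2)$. This is at most one on $\mathcal T$.

Let $\operatorname{vol}$ be the Haar probability measure on $\mathbb T^{M\times B}$. Let $\mathcal A\subset\mathcal T$ be the event in (7), and assume $\operatorname{vol}\mathcal A>0$. Draw $X$ uniformly from $\mathcal A$. Independently, draw $U=(m,s)$ uniformly from $\{1,\dots,B\}\times\mathbb Z_M$. For $0\le n<M$, put

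$$Z_n=X_{n+s,m},\qquad \xi_n=\mathbb E[Z_n\mid U,Z_0,\dots,Z_{n-1}],\qquad c_n^2=\mathbb E|\xi_n|^2 .$$

The relative entropy of $X$ with respect to $\operatorname{vol}$ is $-\log\operatorname{vol}\mathcal A$. It is at least the sum of the relative entropies of the $B$ symbols, and a cyclic shift does not change these. The chain rule and the convexity in (5) give

$$-\log\operatorname{vol}\mathcal A\ \ge\ B\sum_n\mathbb E\,I(|\xi_n|)\ \ge\ B\sum_nI(c_n).\tag{8}$$

In particular, $c_n<1$. Because the shift is uniform and $\mathcal A\subset\mathcal T$, every $n\ge1$ satisfies

$$c_n\ge\mathbb E\operatorname{Re}(\xi_n\overline{Z_{n-1}})=\mathbb E\operatorname{Re}(Z_n\overline{Z_{n-1}})\ge a.\tag{9}$$

Let $X^0$ be the array with $\hat X^0_l=\sqrt{Bp_l}\,z_l$, and put $E_n=(X-X^0)_{n+s,m}$. The Gram matrix $(\mathbb E\,E_n\overline{E_{n'}})$ is circulant. Its eigenvalues are

$$B^{-1}\mathbb E\|\hat X_l-\hat X_l^0\|^2\le p_l\rho_l^2 .$$

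Its determinant is also the product over $n$ of the squared $L^2$ distance from $E_n$ to the span of $E_0,\dots,E_{n-1}$. Both $X^0_{n+s,m}$ and the elements of this span are functions of $(U,Z_0,\dots,Z_{n-1})$. Hence that squared distance is at least $\mathbb E|Z_n-\xi_n|^2=1-c_n^2$, and

$$\prod_n(1-c_n^2)\le\prod_lp_l\rho_l^2=\frac{(1-a^2)^M}{(1-a^M)^2}\prod_l\rho_l^2.\tag{10}$$

Substitute $I(c)=\Psi(c)-\frac12\log(1-c^2)$ in (8). By (5) and (9), $\sum_n\Psi(c_n)\ge(M-1)\Psi(a)$. Together with (10), this gives

$$\operatorname{vol}\mathcal A\le e^{-BMI(a)}\left(\frac{e^{\Psi(a)}}{1-a^M}\right)^{B}\prod_l\rho_l^B.\tag{11}$$

It remains to bound $\operatorname{vol}\mathcal T$ from below. Choose $a'>a$ with $I(a')<I(a)+\alpha/4$. Under $\operatorname{vol}$, the $B(M-1)$ increments $X_{n,m}\overline{X_{n-1,m}}$ with $1\le n<M$ are independent and uniform. For large $M$, if the mean of their real parts is at least $a'$, then $X\in\mathcal T$. Cramér's theorem therefore gives

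$$\operatorname{vol}\mathcal T\ge e^{-BM(I(a)+\alpha/4)}$$

for large $M$, uniformly in $B$. The middle factor in (11) is at most $e^{\alpha BM/4}$ for large $M$. Dividing (11) by $\operatorname{vol}\mathcal T$ proves (7). ∎

### 2) Random subspaces of half dimension

We use two standard facts about arrays with independent $\mathcal{CN}(0,1)$ entries.

- If $f$ is 1-Lipschitz in the Frobenius norm, then each of the events $f\ge\mathbb Ef+s$ and $f\le\mathbb Ef-s$ has probability at most $e^{-s^2}$.
- The least singular value of a $(B/2)\times B$ matrix, divided by $\sqrt B$, tends to $1-1/\sqrt2$ in probability as $B\to\infty$ [14, Ch. 5].

**Lemma 3.** *For every $\alpha\in(0,1/2)$ there is an even $B$ such that the following holds for all $M$. Let $\mu$ be a probability measure on a set $\mathcal Y\subset(\mathbb C^B)^M$. Suppose that (6) holds on $\mathcal Y$ and that $\mu$ satisfies (7). Then there is a cover of $\mathbb C^B$ such that every $\mathbf d\in\{\pm1\}^M$ has a $Y\in\mathcal Y$ with*

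$$\operatorname{avg}_l(\|Y_l\|-1)^2\le4\alpha,\qquad \operatorname{avg}_l\|\Pi_l^{-d_l}Y_l\|^2<529\alpha.\tag{12}$$

*Proof.* We write $C_\alpha$ for constants that depend only on $\alpha$, and we take $B$ large in terms of $\alpha$. By (6) and (7), all $Y_l$ are nonzero almost surely. Put $\tilde Y_l=Y_l/\|Y_l\|$.

*Step 1: the norms.* Suppose that $\operatorname{avg}_l\|Y_l\|<1-2\alpha$. Round each norm up to a positive multiple $\rho_l$ of $\alpha$. Then $\operatorname{avg}_l\rho_l\le1-\alpha$, so $\prod_l\rho_l^B\le e^{-\alpha BM}$. There are at most $C_\alpha^M$ such rounded vectors. By (7), these $Y$ have measure at most $C_\alpha^Me^{-\alpha BM/2}\le1/2$.

Let $\mathcal G$ consist of the remaining $Y$ that have no zero component. Then $\mu(\mathcal G)\ge1/2$. By (6), the first inequality in (12) holds on $\mathcal G$.

*Step 2: the energy integral.* Fix unit vectors $u_l\in\mathbb C^B$, and set

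$$\tau_l=\big(1-(1-\alpha)^2|\langle\tilde Y_l,u_l\rangle|^2\big)^{1/2}\in[\alpha,1].$$

We claim that

$$\int\prod_l\tau_l^{-B}\,d\mu(Y)\le e^{4\alpha BM}.\tag{13}$$

Round $\langle Y_l,u_l\rangle$ to a nearest point $b_l$ of $\alpha^2(\mathbb Z+\mathrm j\mathbb Z)$. Round $\|Y_l\|$ and $\tau_l$ up to multiples $\rho_l$ and $\tau_l'$ of $\alpha^2$. These values partition the space into cells. By (6), each cell is labelled by $4M$ integers whose absolute values sum to at most $8M/\alpha^2$. Hence there are at most $C_\alpha^M$ cells.

The distance from $Y_l$ to the line $\mathbb Cu_l$ is at most $\|Y_l\|\tau_l$. On a cell we therefore have

$$\|Y_l-b_lu_l\|\le(\rho_l+\alpha)\tau'_l,\qquad \tau_l'\le(1+\alpha)\tau_l,\qquad \operatorname{avg}_l(\rho_l+\alpha)\le1+2\alpha .$$

Apply (7) with these centers and radii. The factors $(\tau_l')^B$ cancel those of the integrand. This cancellation is where the exact exponent in (7) is needed. By the inequality of arithmetic and geometric means, the cell contributes at most

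$$e^{\alpha BM/2}(1+\alpha)^{BM}(1+2\alpha)^{BM}\le e^{7\alpha BM/2}.$$

Summing over the cells proves (13) for large $B$.

*Step 3: the second moment.* Let $A_l$ be independent $(B/2)\times B$ matrices with independent $\mathcal{CN}(0,1)$ entries. Define

$$Q(Y)=\sum_l\|A_l\tilde Y_l\|^2,\qquad \Omega(Y)=\alpha^{-BM/2}e^{-(1/\alpha-1)Q(Y)},$$

$$\Xi=\int_{\mathcal G}\Omega(Y)\,\mathbb I[Q(Y)\le\alpha BM]\,d\mu(Y).$$

For fixed $Y$, $Q(Y)$ is a sum of $BM/2$ independent unit exponentials. Thus $\mathbb E\,\Omega(Y)=1$, and $Q(Y)$ has mean $\alpha BM/2$ under the law weighted by $\Omega(Y)$. Markov's inequality gives $\mathbb E\,\Xi\ge\mu(\mathcal G)/2\ge1/4$.

If $G,G'$ are jointly circular standard complex Gaussians with correlation $c$, then

$$\mathbb Ee^{-\beta(|G|^2+|G'|^2)}=\big((1+\beta)^2-\beta^2|c|^2\big)^{-1}.$$

Applying this to every row of every $A_l$ yields

$$\mathbb E[\Omega(Y)\Omega(Y')]=\prod_l\big(1-(1-\alpha)^2|\langle\tilde Y_l,\tilde Y'_l\rangle|^2\big)^{-B/2}.$$

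By (13), $\mathbb E\,\Xi^2\le e^{4\alpha BM}$. If $\alpha B\ge1$, it follows that

$$\mathbb P[\Xi>0]\ge e^{-4\alpha BM}/16\ge e^{-9\alpha BM}.$$

*Step 4: concentration.* The function $f=\inf_{Y\in\mathcal G}\sqrt{Q(Y)}$ is 1-Lipschitz in $(A_l)_l$. By Step 3, $f\le\sqrt{\alpha BM}$ with probability at least $e^{-9\alpha BM}$. The lower-tail bound forces $\mathbb Ef\le4\sqrt{\alpha BM}$. The upper-tail bound then gives

$$\mathbb P\big[f\ge5\sqrt{\alpha BM}\big]\le e^{-\alpha BM}.$$

Call $l$ *poor* if the least singular value of $A_l$ is below $\sqrt B/4$. This has probability $\epsilon_B$, which tends to zero as $B\to\infty$. The probability of more than $\alpha M$ poor indices is at most $(2\epsilon_B^\alpha)^M$. For large $B$, the two failure probabilities sum to less than $2^{-M}$.

Outside these events, some $Y\in\mathcal G$ has $Q(Y)\le25\alpha BM$, and so

$$\operatorname{avg}_l\operatorname{dist}(\tilde Y_l,\ker A_l)^2\le16\cdot25\alpha+\alpha=401\alpha .$$

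By Step 1 and the triangle inequality,

$$\operatorname{avg}_l\operatorname{dist}(Y_l,\ker A_l)^2\le(\sqrt{401}+2)^2\alpha<529\alpha .$$

*Step 5: all patterns.* The kernels are independent, uniformly distributed subspaces of dimension $B/2$. The existence of a $Y\in\mathcal G$ that satisfies the last strict inequality depends only on these subspaces.

Draw $V_l^+$ independently and uniformly, and let $V_l^-$ be its orthogonal complement. For each fixed $\mathbf d$, the subspaces $V_l^{d_l}$ have the same joint law as the kernels. Each pattern therefore fails with probability less than $2^{-M}$. A union bound shows that some cover serves all patterns. ∎

### 3) Exact correction

The next lemma uses Schur's algorithm [15]. Fournier [16] used this algorithm to prescribe sparse sets of coefficients of bounded functions. The statement is related to the coefficient theorem of de Leeuw, Kahane and Katznelson [17], but it prescribes differences of energies exactly.

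**Lemma 4.** *Let $\boldsymbol\beta\in\mathbb R^M$ with $\|\boldsymbol\beta\|_1\le1/16$. There is an admissible frame of four symbols with*

$$|t_{l,1}|^2-|t_{l,2}|^2+|t_{l,3}|^2-|t_{l,4}|^2=M\beta_l\quad\text{for all }l .$$

*Proof.* For $|\gamma|<1$, let $T_\gamma f=(\gamma+zf)/(1+\bar\gamma zf)$. Given $\gamma_0,\gamma_1,\dots$, put

$$f_l=T_{\gamma_0}\cdots T_{\gamma_{l-1}}0,\qquad \varrho_l=\prod_{i<l}(1-|\gamma_i|^2),\qquad u_l=\varrho_l\gamma_l .$$

We use the classical identities

$$T_\gamma f-T_\gamma\tilde f=\frac{z(1-|\gamma|^2)(f-\tilde f)}{(1+\bar\gamma zf)(1+\bar\gamma z\tilde f)},\qquad 1-|T_\gamma f|^2=\frac{(1-|\gamma|^2)(1-|f|^2)}{|1+\bar\gamma zf|^2}\ \text{ on }\mathbb T .$$

The first gives $f_{l+1}-f_l=u_lz^l+O(z^{l+1})$. Thus step $l$ adds any chosen $u_l$ with $|u_l|<\varrho_l$ to coefficient $l$, and it leaves the earlier coefficients unchanged.

By induction and the second identity, $f_l$ is analytic on the closed disc with $|f_l|<1$ there, and $\log(1-|f_l|^2)$ has mean $\log\varrho_l$ on $\mathbb T$. By Jensen's inequality and Parseval's identity, the coefficients $c_i$ of $f_{l+1}$ satisfy

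$$\sum_{i\le l}|c_i|^2\le1-\varrho_{l+1}.\tag{14}$$

Since $\varrho_{l+1}=\varrho_l-|u_l|^2/\varrho_l$, we also have

$$1-\varrho_{l+1}^2\le2\sum_{i\le l}|u_i|^2,\tag{15}$$

with strict inequality if some $u_i\ne0$.

Now let $b_0,\dots,b_{M-1}$ be real with $\sum_l|b_l|\le1/4$. We run two such recursions, marked $+$ and $-$, to obtain $|c_l^+|^2-|c_l^-|^2=b_l$. At step $l$, start from $u_l^+=u_l^-=0$. If the difference is too small, move $c_l^+$ radially outward until equality holds. If it is too large, move $c_l^-$ in the same way. A zero coefficient may move in any direction.

Throughout the move, the modulus of the moving coefficient is at least that of its increment. Its square exceeds the squared modulus of the other coefficient by at most $|b_l|$. Hence

$$2\big(|u_l^+|^2+|u_l^-|^2\big)\le|c_l^+|^2+|c_l^-|^2+|b_l|.\tag{16}$$

Suppose that, during some move, one of the current values $\varrho^\pm$ reaches $1/2$ for the first time. Summing (16) over the steps so far and using (14) and (15) gives

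$$\sum_\pm\big(1-(\varrho^\pm)^2\big)<\sum_\pm(1-\varrho^\pm)+\tfrac14 .$$

This says that $\sum_\pm\varrho^\pm(1-\varrho^\pm)<1/4$, a contradiction. So both values stay above $1/2$, and every move can be completed.

Take $b_l=\beta_l/(1-l/M)^2$ for $l<M/2$, and $b_l=0$ otherwise. Then $\sum_l|b_l|\le1/4$. The Fejér means $\sum_{l<M}(1-l/M)c_l^\pm e^{\mathrm jl\theta}$ are bounded by one, and we use them as symbols 1 and 2. They give the required difference for $l<M/2$ and zero difference elsewhere. Symbols 3 and 4 treat $l\ge M/2$ in the same way after the reflection $l\mapsto M-1-l$, which preserves the peak value. ∎

### 4) Assembly of the frame

*Parameters.* Let $\delta=\varepsilon/1000$ and $W=\lceil\delta M\rceil$. For $l\in\mathbb Z_M$, let $w_l=\max(0,1-|l|/W)$, where $|l|$ is the cyclic distance to zero.

The function $p$ is the Poisson kernel. It has mean one and concentrates at zero as $a\to1$. We can therefore choose first $a$, and then an integer $G\ge1/\delta$, such that for all large $M$,

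$$\operatorname{avg}_l(1-w_l^2)p_l\le\delta,\qquad \operatorname{avg}_lp_l\le2,\qquad \max_l\Big|\frac1G\sum_{g=0}^{G-1}p_{l-\nu_g}-1\Big|\le\delta,\tag{17}$$

where $\nu_g=\lfloor gM/G\rfloor$. All three are statements about Riemann sums of continuous functions.

Since $p_l\le(1+a)/(1-a)$, we can next choose $\alpha$ so small that (6) and (12) imply

$$\operatorname{avg}_l\,p_l\Big(\big|\|Y_l\|^2-1\big|+2\|\Pi_l^{-d_l}Y_l\|^2\Big)\le\delta.\tag{18}$$

Take $B$ from Lemma 3, and let $M\ge M_0$ with $M_0$ sufficiently large. All of $a$, $G$, $\alpha$, $B$ and $M_0$ depend only on $\varepsilon$. By Lemmas 2 and 3, there is a cover of $\mathbb C^B$ for which every pattern has an $X\in\mathcal T$ satisfying (18).

*One block.* Let $\mathbf d\in\{\pm1\}^M$ and $\nu=\nu_g$. On subcarrier $l$, block $g$ uses the subspaces $V_{l-\nu}^\pm$.

If $W\le\nu\le M-W$, take $X$ for the shifted pattern $(d_{l+\nu})_l$ and transmit

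$$x_m(\theta)=e^{\mathrm j\nu\theta}\,\frac1M\sum_nX_{n,m}\Phi(\theta-\theta_n),\qquad \Phi(\theta)=\sum_{|i|<W}w_ie^{\mathrm ji\theta}.$$

The Fejér kernel $\Phi$ is non-negative, and $M^{-1}\sum_n\Phi(\theta-\theta_n)=1$. Hence $|x_m|\le1$. All frequencies lie in $\{0,\dots,M-1\}$, and $\mathbf t_l=w_{l-\nu}\hat X_{l-\nu}$. The contrast of this block is

$$D_l=d_l\,w_{l-\nu}^2\,p_{l-\nu}\big(\|Y_{l-\nu}\|^2-2\|\Pi_{l-\nu}^{-d_l}Y_{l-\nu}\|^2\big).$$

By (17) and (18), $\operatorname{avg}_l|D_l-d_lp_{l-\nu}|\le2\delta$.

For the other values of $g$, the block is silent, and the same average is at most 2. For large $M$, there are at most $2\delta G+3\le5\delta G$ such values.

*Concatenation.* Concatenate the $G$ blocks, and use the direct sums of their subspaces as the cover. The resulting contrast is the average of the block contrasts. By (17),

$$\operatorname{avg}_l|D_l-d_l|\le2\delta+10\delta+\delta=13\delta .$$

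By (2), the mean power is at least $1-13\delta$.

Now let $\mathbf d\in[-1,1]^M$ and $H=\lceil1/\delta\rceil$. Choose $H$ sign patterns whose average is within $\delta$ of $\mathbf d$ in every coordinate, and concatenate their frames. This gives $S_0=HGB$ symbols. Their mean power is at least $1-13\delta$, and their contrast $D_l^0$ satisfies $\operatorname{avg}_l|D_l^0-d_l|\le14\delta$.

*Correction.* Put

$$J=\lceil224\delta S_0\rceil,\qquad \beta_l=\frac{S_0(d_l-D_l^0)}{JM}.$$

Then $\|\boldsymbol\beta\|_1\le1/16$. Append $J$ copies of the frame of Lemma 4. Assign symbols 1 and 3 of each copy to $V_l^+$, and symbols 2 and 4 to $V_l^-$. The resulting cover does not depend on $\mathbf d$.

The full frame has $S=S_0+4J\le(1+900\delta)S_0$ symbols, and

$$D_l=\frac{S_0D_l^0+JM\beta_l}{S}=\zeta d_l,\qquad \zeta=\frac{S_0}{S}\ge1-\varepsilon .$$

Its mean power is at least $\zeta(1-13\delta)\ge1-\varepsilon$.

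*Small $M$.* For $M<M_0$, give each subcarrier $l$ its own pair of symbols, carrying the single tone $l$ with coefficients $\sqrt M\,(1,e^{\mathrm j\arccos d_l})$. Split every pair by the vectors $(1,\pm1)$. Then $S=2M$, $D_l=d_l$ and $P_{\rm tx}=1$. This completes the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Suppose that $g_i>0$. The case $g_i<0$ is symmetric. Given the votes and the scrambling, $e_i^+/\mu_i^+$ is a convex combination of independent unit exponentials. Hence $\mathbb E\exp(-\lambda e_i^+/\mu_i^+)\le1/(1+\lambda)$ for $\lambda>0$. Taking $\lambda=4e$ gives

$$\mathbb P\big[e_i^+\le\mu_i^+/(4e)\big]\le1/4 .$$

Markov's inequality gives $\mathbb P[e_i^-\ge\mu_i^+/(4e)]\le\min(1,4e\mu_i^-/\mu_i^+)$. Therefore

$$\mathbb P[v_i\ne1]\le\frac14+(4e+1)\frac{\mu_i^-}{\mu_i^++\mu_i^-}\le\frac14+\frac{12\mu_i^-}{\zeta SP}.$$

By Assumption 3, each ED votes against the sign of $g_i$ with probability at most $\chi_i=\sigma_i/(|g_i|\sqrt{n_{\rm b}})$. Averaging over the votes and the scrambling with Lemma 1, we obtain

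$$\mathbb P[v_i\ne\operatorname{sign}g_i]\le\frac14+12\chi_i+\frac{6(1-\zeta+\sigma_{\rm n}^2/P)}{\zeta}\le\frac38+12\chi_i .$$

Thus $\mathbb E[g_iv_i]\ge|g_i|/4-24\sigma_i/\sqrt{n_{\rm b}}$, which also holds when $g_i=0$.

The rest is the descent argument of [2]. By Assumption 2,

$$\mathbb E\big[F(\mathbf w^{(n+1)})-F(\mathbf w^{(n)})\big]\le-\frac\eta4\,\mathbb E\|\mathbf g^{(n)}\|_1+\frac{24\eta\|\boldsymbol\sigma\|_1}{\sqrt{n_{\rm b}}}+\frac{\eta^2}2\|\mathbf L\|_1 .$$

Summing over $n$, using Assumption 1 and substituting $\eta$ and $n_{\rm b}$ gives the bound. ∎

## Appendix C: Proof of Theorem 3

Let $\delta=1/80$ and $\varepsilon\le1/2$. Fix a large $T$, and let $M\ge T$. Divide each symbol into $\lceil M/T\rceil\le2M/T$ equal arcs, and rescale each arc to $[0,1]$. On each arc, an admissible symbol becomes an entire function $y$ with $|y(u)|\le e^{2\pi T|\operatorname{Im}u|}$. This class of functions is compact under locally uniform convergence.

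Suppose that a member of the class has $\int_0^1|y|^2=1$. Then $|y|=1$ on $[0,1]$, so $y(u)\overline{y(\bar u)}\equiv1$. Thus $y$ has no zeros. By Hadamard's factorization theorem, it is a tone $e^{\mathrm j(\omega u+\phi)}$ with $\omega$ real and $|\omega|\le2\pi T$.

The tones have a $\delta/4$-net in $L^2[0,1]$ of size at most $CT$, where $C$ is an absolute constant. By compactness, there is $\varepsilon_1(T)>0$ such that every $y$ in the class with $\int_0^1|y|^2\ge1-\varepsilon_1$ lies within $\delta/2$ of this net.

A frame as in the theorem has $P_{\rm tx}\ge1-\varepsilon$ by (2). Hence at most a fraction $\varepsilon/\varepsilon_1$ of its arcs have power below $1-\varepsilon_1$. Approximate those arcs by zero and the others by points of the net. For $\varepsilon\le\delta^2\varepsilon_1/2$, the root-mean-square error over the frame is at most $\delta$. The number of possible approximations is at most $(CT+1)^{2SM/T}$. This is at most $2^{M/5}$ if $T$ is large in terms of $S$.

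Two frames $\mathbf t,\mathbf t'$ with the same approximation have root-mean-square distance at most $2\delta$. By the Cauchy–Schwarz inequality,

$$\operatorname{avg}_l|D_l(\mathbf t)-D_l(\mathbf t')|\le4\delta .$$

Since $\zeta\ge1/2$, their patterns differ in at most $4\delta M=M/20$ positions. A Hamming ball of this radius has at most $2^{0.29M}$ points. The number of patterns that have a frame is therefore at most $2^{M/5+0.29M}\le2^{M/2}$. ∎
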